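# Read-Only Searches in Linear-Space Concurrent Trees without Garbage Collection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A search that never writes to shared memory cannot tell updaters which nodes it still needs. Known search trees either keep removed nodes for such a search, or let it restart without bound. We show that neither is necessary. We give a deterministic, linearizable, comparison-based ordered dictionary that stores $n$ keys in $O(n+p)$ cells, where $p$ is the number of updating processes, and reuses cells immediately. In any execution with $m$ updates, every Get, Successor and Predecessor is read-only and takes $O(\log m)$ steps in the worst case. This is optimal when $m$ is polynomial in $n$. A cell holds a constant number of keys, values and $O(\log(m+p))$-bit integers, and is accessed atomically. Updates are applied one at a time, with helping, and take $O(p\log m)$ steps.

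The main tool is a general technique for balancing bounded-degree trees that grow at the leaves and shrink by contracting edges. It gives every node only $O(\log m)$ ancestors over its entire lifetime. We also show that, in linear space and with indivisible values, a read-only query for more consecutive items than fit in a cell needs $(m/n)^{\Omega(1)}$ steps.

## 1 Introduction

Many concurrent search trees are fast because their searches only read. Brown, Ellen and Ruppert [9] made this a feature of their template for non-blocking trees: in their chromatic tree, Get is an ordinary sequential search. However, that search has no worst-case step bound, and Successor must validate its reads and may retry forever. Both also rely on a garbage collector, which preserves any removed node that a search can still reach.

The last assumption hides a channel of communication. A collector inspects the local pointers of a search, so the search does affect the rest of the system, and a slow search can hold on to a large amount of memory. If this channel is removed and space is bounded, then everything a search has seen may be recycled before its next step. It is not clear that such a search can be guaranteed to finish at all.

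In this paper, we show that it can finish in logarithmically many steps. A balanced tree limits the number of nodes that are on a search path *at one time*. A slow search is affected by a different quantity, the number of nodes that are *ever* on its path. We show how to keep this second quantity logarithmic for all paths simultaneously.

The *queries* of an ordered dictionary are Get, Successor and Predecessor, and its *updates* are Insert and Delete, all as specified in [9]. A query is *read-only* if all of its accesses to shared memory are reads.

**Theorem 1.** *Suppose each shared cell holds a constant number of keys, values and $O(\log(m+p))$-bit integers, and supports read, write and CAS. There is a deterministic, linearizable, comparison-based ordered dictionary, for $p$ updating processes and any number of querying processes, with the following properties. Consider any execution with at most $m\ge2$ updates and at most $N\ge1$ keys present at a time, and let $L=\min\{\log m,N\}$.*

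1. *Every query is read-only and takes $O(L)$ steps.*
2. *Every update takes $O(pL)$ steps, and $O(L)$ steps if it overlaps no other update.*
3. *While there are $n$ keys, $O(n+p)$ cells are in use. Released cells can be reused immediately, so only $O(N+p)$ cells are ever accessed.*

In particular, all operations are wait-free whenever the size of the dictionary is bounded. Even a sequential comparison-based search needs $\Omega(\log N)$ steps. So, for polynomially many updates, unlimited interference and immediate reuse of memory cost a query only a constant factor.

### Our Contributions

- We give a technique for searching any bounded-degree tree that changes by adding leaves and contracting edges, provided that constant-size edge labels determine the direction of a search. The tree may be arbitrarily deep. A read-only search takes $O(\log m)$ steps, and no removed node is retained (Section 4).
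- We use the technique to prove Theorem 1. To our knowledge, this is the first comparison-based dictionary that combines linear space with read-only queries of logarithmic worst-case cost. A Successor query finishes even if its answer changes between every two of its steps (Section 5).
- If $N$ is known and the update bound may be amortized, then every query that overlaps polynomially many updates takes $O(\log N)$ steps, however long the execution is (Section 5.4).
- We show that cells must be wide enough to hold an answer. With $O(N)$ cells and indivisible values, a read-only query for more consecutive items than fit in a cell needs $(m/N)^{\Omega(1)}$ steps (Section 6).

Unlike the updates in [9], ours are serialized and use CAS on cells that hold several keys. We have made no attempt to reduce the constants, which are large.

## 2 Related Work

Ko [17] proved that a variant of the chromatic tree of [9] has amortized cost $O(c+\log n)$, where $c$ is the contention. Queries with worst-case bounds can be obtained by searching an immutable snapshot, as in the augmented trees of Fatourou and Ruppert [14] and Wrench et al. [26]. The snapshot must then be kept until the query ends. Ben-David et al. [4] reclaim snapshots precisely, but their queries write, and each stalled query can retain a whole version of the tree.

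Hazard pointers [18] and epochs [8, 15] replace the collector by announcements that queries write. Arovi and Nikolaev [2] recently combined hazard pointers with wait-free searches, by having a delayed search ask the updaters for help. Optimistic access [11] and version based reclamation [20] let a search read recycled memory and detect this afterwards. We use the same kind of detection. In those schemes, there is no bound on how often a search is rolled back. The ERA theorem [21] limits schemes that apply to wide classes of data structures, so it does not constrain a data structure designed for the purpose.

Attiya, Oshman and Schiller [3] give a space-efficient hash table with wait-free lookups, which does not support ordered queries. For some other objects, readers are known to need either writes or very large space. Examples are registers whose values are stored in pieces [6] and adaptive snapshots [23]. Section 6 is a quantitative relative of the first of these results.

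Several of our ingredients come from earlier work. Our index is a search tree on a tree, of the restricted kind used by Bose et al. [7] and Berendsohn and Kozma [5], and is closely related to link-cut trees [22]. Backtracking with a private stack was used by Ellen et al. [12]. Sen and Tarjan [19] used an exponential potential to obtain height $O(\log m)$ without rebalancing after deletions. Doubling the weight of each element that is charged, so that none is charged often, is the reweighting method of computational geometry [25]. Queries that start by reading a timestamp appear in [24], and returning an answer left by a concurrent update goes back to atomic snapshots [1]. What is new here is the bound on lifetime ancestors, and a way to leave answers for all possible queries in linear total space.

## 3 Cells and Atomic Updates

Processes are asynchronous and may crash. Keys are only copied and compared, and arithmetic on the integers in a cell takes constant time. Released cells go on a free list and remain readable, although their contents become arbitrary. A query may use private memory.

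We describe updates sequentially and run them with a universal construction in the style of [10, 16]. If each sequential update takes at most $h$ steps, the construction in Appendix A guarantees the following.

- **U1:** Updates take effect one at a time, each at an instant during its execution. *Version $t$* is the memory of the sequential algorithm after $t$ updates. It is *current* until the next update takes effect.
- **U2:** Using two reads, a process can obtain the contents of any one cell in a version that is current at some time between these reads.
- **U3:** An update takes $O(ph)$ steps, or $O(h)$ if it overlaps no other update. The construction uses $O(p)$ additional cells.

From now on, a read by a query means the procedure in U2. Thus, a query sees one cell at a time, from a non-decreasing sequence of versions. Any number of updates may occur between two of its reads.

## 4 The Stable Index

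Let $T$ be a rooted tree of bounded degree, initially a single node. It changes by two operations. Grow($x$) adds a new leaf under node $x$, and Contract($e$) merges the endpoints of edge $e$. A permanent dummy edge enters the root. A node is *below* an edge if it is in the subtree of the edge's lower endpoint.

A search has a *target*, which is a token placed on a node. Grow does not move the token. If its node is merged, the token moves to the merged node. Each edge has a distinct, immutable label of constant size, and we require two constant-time tests.

- **A1:** Given the label of $e$, a search can decide whether its target is below $e$.
- **A2:** Given the labels of $e$ and $e'$, an update can decide whether the lower endpoint of $e'$ is below $e$.

A *piece* is a non-empty connected set of nodes that at most one edge leaves in the downward direction. That edge, if it exists, is the piece's *hole*. The edge entering the piece from above is its *top*. A piece consists of the nodes that are below its top and not below its hole, so it has at most two neighbours.

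An *index* is a second rooted tree on the nodes of $T$. Let $P(v)$ be the set of nodes in the index subtree of $v$. We require that each $P(v)$ is a piece, and that the sets $P(c)$ for the index children $c$ of $v$ are the components of $P(v)-v$. The words *ancestor* and *depth* always refer to the index. The depth of $v$ is $d(v)$.

Each node is stored in one cell, as a *record* with a serial number that is never reused. A pointer consists of an address and a serial number. The record of $v$ holds the labels of the top and hole of $P(v)$ and of the edges incident to $v$. For each incident edge, it also points to the index child on that side, if there is one. A fixed cell, $entry$, points to the root of the index. Releasing a record erases its serial number.

```
Search
  stack := empty
  loop
    if stack is empty then push the pointer stored in entry
    v := contents of the cell addressed by the top pointer
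    if v has the wrong serial number or the target is not in P(v)
      then pop
    else                                   ▷ the search visits v
      if the target is at v then return v
      push v's pointer in the direction of the target
```

**Figure 1.** The search procedure. All of its tests on the target use A1.

The index is maintained by two transformations, which are constructed in Appendix B.

- **Lift:** Given a downward index path $v_0,\dots,v_7$, rearrange $v_0,\dots,v_6$ and give them new records. Every node of $P(v_7)$ rises by at least 3 levels, and every other node of $P(v_0)$ sinks by at most 6 levels.
- **Merge:** One endpoint of a contracted edge is an ancestor of the other. The merged node keeps the record and position of that ancestor, and no node gains an ancestor.

Each node has a *charge* $r(v)$, which is 0 when the node is created. A Lift adds one to the charge of every node in $P(v_0)$. A merged node gets the larger of the two charges. The *weight* of $v$ is
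$$w(v)=2^{\,d(v)+r(v)},$$
and $W(v)$ is the total weight of $P(v)$. A downward path $v_0,\dots,v_7$ is *heavy* if $W(v_7)\ge\frac{255}{256}W(v_0)$.

Contract performs a Merge and does no rebalancing. The $t$th call of Grow, with argument $x$, proceeds as follows.

1. If $2^{d(x)}>t$ and the index path to $x$ contains a heavy path, then Lift one such path.
2. Add the new leaf as an index child of $x$.

### 4.1 Correctness and Progress

**Theorem 2.** *Suppose A1 and A2 hold, there are at most $m\ge2$ calls of Grow, and $T$ never has more than $s$ nodes. Let $L=\min\{\log m,s\}$. The index uses one cell per node, and each Grow or Contract takes $O(L)$ steps. Every search returns its target in $O(L)$ steps, no matter how many of these operations occur between its reads.*

The full proof is in Appendix B. The idea is that a Lift doubles the weight of every node that it disturbs, but recovers more than this by raising the heavy subtree. The surplus pays for the new leaf. If no Lift is performed, then the new leaf is light. It follows that the total weight is polynomial in $m$, so every individual depth and charge is $O(\log m)$. A search path gains records only when its target is charged, and a search pushes each record at most once.

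## 5 Application: Ordered Dictionaries

A Successor query has no obvious target, since all keys near its argument may be replaced repeatedly. We construct a tree $T$ in which each query has a target that behaves as Section 4 requires.

For each key $x$, introduce two *points* $x^-$ and $x^+$ immediately before and after $x$. Keys are also points. An *item* is a key in the dictionary together with its value, and there are sentinel items at $\pm\infty$. A *gap* is a pair of consecutive items. It *contains* the points strictly between their keys. Locate($q$) returns the item with key $q$ if there is one, and otherwise returns the gap that contains $q$. Get, Successor and Predecessor of $x$ are answered by locating $x$, $x^+$ and $x^-$, respectively.

### 5.1 The history tree

Each edge of $T$ has a label $(I,b,g)$. Here, $I$ is a non-empty interval of points, the *birth* $b$ is the number of the update that created the edge, and $g$ is the gap of version $b-1$ that contains $I$. The dummy edge has the interval of all points and birth 0. We write $I(v)$ for the interval of the edge entering $v$.

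We maintain three invariants.

- **H1:** Births strictly increase along downward paths of $T$.
- **H2:** $I(v)$ is partitioned into at most three intervals: those of the edges leaving $v$, and the *slots* of $v$. A slot is either *occupied* or *vacant*. An occupied slot consists of one key of the dictionary, whose item is stored in $v$. A vacant slot contains no key of the dictionary.
- **H3:** Call a node *idle* if it has no occupied slot and at most one child in $T$. No leaf other than the root is idle, and no two adjacent nodes are idle.

Initially, $T$ is one node with one vacant slot. By H2, every point lies in exactly one slot.

Suppose update $t$ inserts $x$. If $x$ is present, its value is overwritten. Otherwise, $x$ lies in a vacant slot $J$ of some node $v$, and in some gap $g$. The update calls Grow($v$) and replaces the slot by an edge labelled $(J,t,g)$. The new leaf has the occupied slot $\{x\}$. The non-empty parts of $J$ on either side of $x$ are its vacant slots.

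Deleting $x$ makes its slot vacant and then restores H3 by contractions. An idle leaf is merged into its parent, where its interval becomes a vacant slot. An idle node $y$ whose child is idle and has a child $c$ is merged with its child. The slots of the result are the non-empty parts of $I(y)$ on either side of $I(c)$.

Every update writes its number in $entry$. Locate($q$) begins by reading this number, $\tau$. Its target is defined by the following rule:

> The target is below the edge $(I,b,g)$ if and only if $q\in I$ and $b\le\tau$.

At the target, either $q$ lies in a slot, or it lies in the interval of an outgoing edge born after $\tau$. In the second case, that edge's gap existed during the query, so it is a correct answer. The query never needs to follow an edge created after it began.

### 5.2 Maintaining gaps

It remains to answer a query whose point lies in a vacant slot. One gap can contain many slots, so it would be too expensive to keep the current gap in each of them. We store gaps in the index and allow some of them to become stale.

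Let $I$ and $I'$ be the intervals of the top and hole of $P(v)$, where $I'=\emptyset$ if there is no hole. The slots of the nodes in $P(v)$ partition $I\setminus I'$. The at most two maximal intervals of $I\setminus I'$ are the *wings* of $v$. The *zones* of $v$ are its own slots and the wings of its index children. They partition the wings of $v$ into $O(1)$ intervals.

The record of $v$ stores a version number $stamp(v)$, together with the following information about that version:

- the smallest and largest item in each wing;
- for each zone that contains no key of the dictionary, the gap that contains the zone.

An update of key $x$ *marks* the records that it creates, and those whose slots, top, hole or index children it changes. It also marks the nodes whose slots contain $x$, the predecessor of $x$, and the successor of $x$. Finally, it marks all ancestors of marked records. It recomputes the information in each marked record and sets its stamp to the update's number. In particular, the root's stamp is always current.

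Locate($q$) runs the search in Figure 1. Each time it visits a record $v$, it first tries three rules.

- **R1:** If $v$ has the occupied slot $\{q\}$, return its item.
- **R2:** If an edge $(I,b,g)$ leaving $v$ has $q\in I$ and $b>\tau$, return $g$.
- **R3:** If $v$ stores a gap for the zone containing $q$, return it, provided that $stamp(v)\ge\tau$ or one of the gap's two keys lies in a wing of $v$.

### 5.3 Correctness and Progress

Appendix C proves the following properties. Together with Theorem 2 and U1 to U3, they give Theorem 1.

- **C1:** With $n$ keys, $T$ has at most $\max\{1,4n\}$ nodes. An update performs at most one Grow or at most four Contracts.
- **C2:** An answer returned by R1, R2 or R3 is correct in a version that was current during the query.
- **P1:** One of the rules applies no later than the visit to the target.

P1 is the delicate property. If the target's gap is too old to use, then its whole wing has been empty since before the query began. That wing was an empty zone of the preceding record on the stack, which therefore also stored a gap containing $q$. Repeating this argument leads to the root, whose gaps are never stale.

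### 5.4 Long executions

**Corollary 3.** *Suppose a bound $N\ge2$ on the number of keys is known, and fix an integer $c\ge1$. In the model of Theorem 1, one can additionally ensure that each query overlapping fewer than $N^c$ updates takes $O(\log N)$ steps, regardless of $m$. Space grows by a constant factor. Other queries take $O(\log N)$ additional steps, and the sequential work per update grows by $O(\log N)$, amortized.*

*Proof.* Keep two temporary copies of the dictionary beside the permanent one, and apply each update to all three. Every $N^c$ updates, release the older temporary copy and build a new one by inserting the current items. This is done within one atomic update. Each copy numbers its own updates and stores a generation number in its entry cell. Serial numbers are unique across copies.

A query starts in the younger temporary copy. That copy receives at most $N+2N^c$ updates, so the attempt takes $O(\log N)$ steps. If the copy is released, the query empties its stack, sees a new generation number, and starts again in the permanent copy. This requires at least $N^c$ overlapping updates. Rebuilding takes $O(N\log N)$ steps. ∎

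## 6 Queries with Longer Answers

Let $\mathrm{Next}_k(x)$ return the first $k$ items with keys at least $x$. For constant $k$, Theorem 1 extends to this query, using cells that hold $O(k)$ items (Appendix C). Some growth in the cell size is unavoidable.

Say that values are *indivisible* if a query can return only values that it has read from cells that contain them.

**Theorem 4.** *Fix positive integers $B$ and $s$, and let $k=B+1$. Consider a deterministic linearizable dictionary for $N\ge k$ keys whose operations terminate when run alone. Suppose it uses $sN$ cells, each containing at most $B$ indivisible values and any amount of other data. If $\mathrm{Next}_k$ is read-only, then for each $m\ge N$ it takes $\Omega((m/N)^\alpha)$ steps in some execution with at most $m$ updates. The constant $\alpha>0$ depends only on $B$ and $s$.*

The proof, in Appendix D, schedules the query so that no two of its reads yield values that it can return together.

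## 7 Conclusion

With cells that hold several keys and counters, an ordered dictionary in linear space can answer queries in $O(\log m)$ steps without knowing that they are in progress. Two questions remain. The first is whether $\log m$ can be replaced by $\log n$ for every query. The second is whether updates in different parts of the tree can proceed in parallel, as they do in [9]. Each of our updates rearranges only a constant number of records, but its weights and stamps are propagated to the root.

## A Atomic Updates

The sequential algorithm has $O(1)$ registers and keeps its other working data in cells. Each of its cells is represented by one shared cell $(s,t,old,new)$. The fields $s$ and $t$ are the numbers of the last step and the last update that wrote the cell. Both are initially 0.

A cell $Ctl$ holds a step number $s$, the number $clock$ of completed updates, a process name $turn$, the registers of the update in progress, and possibly a pending write. Process $i$ announces each update, with a sequence number, in a cell of its own. The last write of the update stores that sequence number and the response in a simulated cell $Result[i]$. After announcing, process $i$ repeats the following until a U2 read of $Result[i]$ shows its sequence number.

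1. Read $c:=Ctl$.
2. If $c$ has a pending write of $y$ to address $a$, read $z$ from $a$. If $z.s<c.s$, apply CAS to change $a$ from $z$ to $(c.s,\ c.clock+1,\ o,\ y)$. Here, $o=z.old$ if $z.t=c.clock+1$, and $o=z.new$ otherwise.
3. Compute a successor $c'$ of $c$ with $c'.s=c.s+1$, using the $new$ fields of any simulated cells that must be read.
   - If an update is in progress, simulate one instruction. A write becomes the pending write of $c'$. The final instruction increments $clock$, advances $turn$ cyclically, and leaves no update in progress.
   - Otherwise, start the announced update of process $c.turn$ if $Result$ shows that it is unfinished. Failing that, start the update of process $i$ if it is unfinished. If both are finished, skip step 4.
4. Apply CAS to change $Ctl$ from $c$ to $c'$.

A U2 read first reads $C:=Ctl.clock$ and then reads the cell, obtaining $z$. It returns $z.new$ if $z.t\le C$, and $z.old$ otherwise.

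**Lemma 5.** *This construction satisfies U1, U2 and U3.*

*Proof.* We show by induction that, while $Ctl.s=s$, all writes numbered below $s$ have been applied once each, in order, and no write numbered above $s$ has been applied. The $s$ field of a cell only increases, so a delayed CAS for an applied write fails. A process holding step number $s$ that finds $z.s<s$ therefore either applies write $s$, or fails because another process has applied it. Hence, write $s$ is applied before $Ctl$ advances.

If the CAS in step 4 succeeds, then $Ctl$ has not changed since step 1, so step 3 read the correct simulated contents. Thus, the simulation is faithful, and no update is started twice. An update takes effect when it increments $clock$. This gives U1.

For U2, suppose first that $z.t\le C$. Then update $z.t$ was complete at the first read, and no later update wrote the cell before the second. So, $z.new$ is the cell's contents in version $C$. Otherwise, $z.old$ is its contents in version $z.t-1$. This number is at least $C$ and at most the clock at the second read, so that version was current between the reads.

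For U3, $Ctl.s$ increases during every iteration by a process whose update is unfinished. Within $p$ completed updates after its announcement, $turn$ is set to $i$. The next update to start is then that of process $i$, unless it has already been performed. Each update has $O(h)$ steps. If no other update overlaps, only the update of process $i$ is simulated. ∎

## B Proof for the Stable Index

We use the following equivalent form of the definition. A rooted tree on the nodes of $T$ is an index if and only if every $P(v)$ is a piece and every edge between nodes of $T$ joins a node to one of its ancestors. Also, the index parent of $v$ is always a neighbour of $P(v)$.

Adding a new leaf of $T$ under $x$ as an index child of $x$ preserves these conditions. It changes no existing top or hole.

### B.1 The transformations

**Lemma 6 (Lift).** *Let $v_0,\dots,v_7$ be a downward index path, and let $U=\{v_0,\dots,v_6\}$. The nodes of $U$ can be rearranged in constant time to give an index in which $P(v)$ is unchanged for all $v\notin U$. The depth of each node of $P(v_7)$ decreases by at least 3, and the depth of each other node of $P(v_0)$ increases by at most 6.*

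*Proof.* The components of $P(v_0)-U$ are the sets $P(c)$ where $c\notin U$ has its index parent in $U$. Call these the *fringe pieces*.

Call a node $z$ of a piece $Q$ *admissible* if $Q$ has no hole, or if $z$ lies on the path from the top of $Q$ to its hole. If $z$ is admissible, every component of $Q-z$ is a piece.

We build an index for $Q=P(v_0)$ recursively. If $Q\cap U$ is empty, then $Q$ is a fringe piece and we reuse its subtree. Otherwise, we choose an admissible node of $Q\cap U$ as the root and recurse on the remaining components.

To see that there is such a node, take any $u\in Q\cap U$. Let $z(u)$ be the first admissible node on the upward path from $u$ in $T$. It exists because the highest node of $Q$ is admissible. We claim that $z(u)\in U$.

Suppose $z(u)\ne u$. Then $Q$ has a hole, and the downward paths from $z(u)$ to $u$ and through the hole begin with different edges. If $z(u)\notin U$, it lies in a fringe piece contained in $Q$. Both paths must leave this piece, so the piece has two holes, which is impossible. This proves the claim. Note also that, when $z(u)\ne u$, the component of $Q-z(u)$ that contains $u$ has no hole. So, $u$ can be chosen next.

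Let $H=P(v_7)$. While the current piece properly contains $H$, pick a neighbour $u$ of $H$ in it. This neighbour belongs to $U$. Choose $z(u)$ and then, if it is different, $u$. Since $H$ has at most two neighbours, it is isolated after at most four choices. All other choices are arbitrary.

Measure depths from the old position of $v_0$. The depth of $v_7$ falls from 7 to at most 4. Nodes of $U$ end at depth at most 6. Roots of fringe pieces start at depth at least 1 and end at depth at most 7. Only $O(1)$ nodes and boundary edges are involved, and A2 determines their relative positions. ∎

**Lemma 7 (Merge).** *Let $e$ join $y$ and $z$, where $y$ is a proper ancestor of $z$. There is an index for the contracted tree in which the merged node takes the place of $y$, and each node's new index path is a subsequence of its old one. Only $O(1)$ pointers change, and tops and holes change only at nodes strictly between $y$ and $z$.*

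*Proof.* Let $u$ be the index parent of $z$. If $u=y$, give the index children of $z$ to the merged node. A piece containing both ends of $e$ remains a piece after contraction, and the other surviving pieces are unchanged.

Suppose $u\ne y$. Then $y$ and $u$ are the two neighbours of $P(z)$, one at its top and one at its hole. So, the path from $y$ to $u$ in $T$ runs entirely upwards or entirely downwards. Its first edge is $e$. Let $e'$ be its second edge. If the other end of $e'$ lies in $P(c)$ for an index child $c$ of $z$, make $c$ an index child of $u$. Give all other index children of $z$ to the merged node.

Let $D$ consist of $z$ and the pieces given to the merged node. The only edges with exactly one end in $D$ are $e$ and $e'$. It follows that every edge still joins a node to one of its ancestors.

Now consider a node $v$ strictly between $y$ and $z$. Its new set is $P(v)-D$. This is connected, because $D$ was attached to the rest of $P(v)$ only by $e'$. Its boundary edges are those of $P(v)$, with $e$ replaced by $e'$. These two edges have the same direction along the path from $y$ to $u$, so a top replaces a top, or a hole replaces a hole. Hence, the new set is a piece. All other pieces are treated as in the first case. The statement about index paths follows from the construction. ∎

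### B.2 Bounding depths and charges

**Lemma 8.** *Under the hypotheses of Theorem 2, there is a bound $\Lambda=O(L)$ such that $d(v)+r(v)\le\Lambda$ for every node after every operation.*

*Proof.* Let $\Phi$ be the total weight, which is initially 1. Define
$$\theta=\tfrac{255}{256},\qquad \varepsilon=\tfrac17\log_2\tfrac1\theta,\qquad \gamma=\tfrac{\varepsilon}{1+\varepsilon}<\tfrac12 .$$

A Merge increases no depth, and the merged node weighs at most as much as the heavier of the two endpoints. So, Contract does not increase $\Phi$.

Consider the $t$th call of Grow, with argument $x$. Let $d=d(x)$. All depths and weights below are taken before the call.

Suppose the call lifts $v_0,\dots,v_7$. Then $x\in P(v_7)$. By Lemma 6, and taking the new charges into account, the weights afterwards satisfy the following bounds.

- The nodes of $P(v_7)$ weigh at most $2^{1-3}W(v_7)\le W(v_0)/4$ in total.
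- The other nodes of $P(v_0)$ weigh at most $2^{1+6}(W(v_0)-W(v_7))\le W(v_0)/2$ in total.
- The new leaf weighs at most $2^{d-2}\le w(x)/4\le W(v_0)/4$.

Hence, $\Phi$ does not increase.

Suppose the call performs no Lift. Then $\Phi$ increases by $2^{d+1}$. Either $2^d\le t$, or the path to $x$ contains no heavy path. In the latter case,
$$2^d\le w(x)\le\theta^{\lfloor d/7\rfloor}\Phi\le 2\cdot2^{-\varepsilon d}\,\Phi,$$
so $2^d\le2\Phi^{1-\gamma}$. Thus, the increase is at most $\max\{2t,\,4\Phi^{1-\gamma}\}$.

Let $F_t=(4t+1)^{1/\gamma}$. By convexity,
$$F_t-F_{t-1}\ \ge\ 4(4t-3)^{1/\gamma-1}\ =\ 4F_{t-1}^{1-\gamma}\ \ge\ 2t .$$
By induction, $\Phi\le F_t$ whenever $t$ calls of Grow have occurred. So, $d(v)+r(v)\le\log_2F_m=O(\log m)$.

Finally, depths are less than $s$, so Lifts occur only when $t<2^s$. Only a Lift can increase the maximum charge. Hence, every charge is at most $\log_2F_{2^s}=O(s)$. ∎

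**Lemma 9.** *Grow and Contract can be performed in $O(L)$ steps, with $O(1)$ integers of $O(\log m)$ bits in each record.*

*Proof.* By A2, the index path to either endpoint of a given edge can be found in constant time per node.

Depths and charges are not stored explicitly. A record stores the difference between its exponent $d+r$ and that of its index parent. The root stores its own exponent. Each record also stores $W(v)/w(v)$. By the proof of Lemma 8, this is a multiple of $2^{-\Lambda}$ that is at most $F_m$, so it has $O(\log m)$ bits. Walking down a path recovers $d$, $r$, $w$ and $W$ for its nodes and their index children.

When a transformation moves an intact subtree, all exponents in that subtree change by the same amount. So, only the difference stored at its root must be adjusted. All other changes occur on one index path, at its children, or at the $O(1)$ rearranged nodes. The ratios of these nodes are recomputed from the bottom up. ∎

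### B.3 Progress

*Proof of Theorem 2.* It remains to bound a search. Let $\Pi$ be the sequence of records on the index path to its target. This sequence changes over time.

When the search begins, $\Pi$ has at most $\Lambda+1$ records. Adding a leaf does not change it. By Lemma 7, a Merge only removes records from it. A Lift changes it only if the target is in $P(v_0)$. In that case, a contiguous part of $\Pi$ is replaced by at most seven new records, and the charge of the target's node increases by one.

This charge never decreases, even in a Merge, and never exceeds $\Lambda$. Therefore, at most $8\Lambda+1$ records belong to $\Pi$ during the search. A record that leaves $\Pi$ never returns.

We show that no record is pushed twice. A record is on $\Pi$ in the version from which its pointer is read, and it is popped only after it has left $\Pi$. So, a popped record is never pushed again.

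It remains to exclude two copies on the stack. Keep a list of all records that have been on $\Pi$, inserting the new records of a Lift beside those that they replace. Then $\Pi$ is always a subsequence of the list, and the relative order of listed records never changes. Each record pushed on a non-empty stack follows the previous top in the list, so the records on the stack are distinct.

Every iteration pushes, pops or returns. Hence, there are $O(\Lambda)$ iterations. ∎

## C Proof for the Ordered Dictionary

### C.1 The history tree

**Lemma 10.** *H1, H2, H3 and C1 hold.*

*Proof.* The descriptions of Insert and of the two contractions directly preserve H1 and H2. An insertion makes no node newly idle, so it also preserves H3.

Consider a deletion. Vacating the slot changes the status of only one node. If that node is now an idle leaf other than the root, merge it into its parent $y$. If this makes $y$ an idle leaf other than the root, then $y$ was already idle, so its parent was not. Merging $y$ into that parent cannot produce an idle leaf.

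Thus, after at most two contractions, no leaf other than the root is idle, and at most one remaining node has become idle. Merge this node with each of its at most two idle neighbours. Their other neighbours are not idle, by H3 before the deletion. This restores H3.

If $T$ has more than one node, each leaf has an occupied slot. So, at most $n$ nodes have occupied slots, and fewer than $n$ have several children. Each idle node has exactly one child, which is not idle. Hence, $T$ has at most $4n$ nodes. ∎

**Lemma 11.** *In versions $\tau$ and later, the target of Locate behaves as Section 4 requires, and A1 and A2 hold.*

*Proof.* By H1 and H2, the edges with $q\in I$ and $b\le\tau$ form a downward path that starts with the dummy edge. The target is at its lower end, which gives A1. An edge created later has $b>\tau$, so it does not extend this path. A contraction removes one edge and changes no other label, so the target follows the merged node.

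For A2, the lower endpoint of $(I',b',g')$ is below $(I,b,g)$ exactly when $I'\subseteq I$ and $b'\ge b$. ∎

### C.2 Stored gaps

**Lemma 12.** *Suppose record $v$ has stamp $\sigma$ in version $t$.*

1. *The record exists, with the same wings, the same zones and the same items in its wings, in versions $\sigma,\dots,t$.*
2. *If a gap stored for a zone of $v$ has one of its keys in a wing of $v$, then it is a gap of version $t$.*

*Proof.* No update numbered from $\sigma+1$ to $t$ marks $v$. An update that creates $v$, or changes its wings or zones, marks $v$ or one of its index children, and hence marks $v$. An update of a key in a wing of $v$ marks a node of $P(v)$, and hence marks $v$. This proves Claim 1.

For Claim 2, suppose one of these updates destroys the gap, and let $x$ be the key of the first one that does. Then $x$ lies in the gap or is one of its two keys. So, each key of the gap is $x$, the predecessor of $x$, or the successor of $x$. One of them lies in a wing of $v$, so the update marks $v$, which is a contradiction. ∎

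**Lemma 13.** *Each sequential update takes $O(L)$ steps.*

*Proof.* There are at most $m$ calls of Grow and at most $4N$ nodes, so Theorem 2 applies. The update finds the neighbours of $x$ using Locate. It finds the node whose slot contains a given key by searching with $\tau=\infty$.

By Lemmas 6, 7 and 10, it makes $O(1)$ structural changes, each of which marks one index path and $O(1)$ further records. A subsequent Merge gives no record a new ancestor. So, $O(L)$ records are marked.

The extreme items of the marked records are recomputed from the bottom up. Those of unmarked children are current, by Lemma 12.1. The update then works from the top down, giving each marked record the nearest item on either side of each of its wings. For the root, these are the sentinels. From this information and the extreme items of its zones, a record obtains the nearest item on either side of each zone. This gives the gaps of its empty zones and the information for its marked children, in constant time. ∎

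### C.3 Correctness and progress of queries

**Lemma 14.** *C2 holds.*

*Proof.* Suppose the query returns after reading $v$ in version $t$. Each of the versions $\tau,\dots,t$ was current during the query.

An answer from R1 is correct in version $t$. An answer from R2 is correct in version $b-1$, and $\tau\le b-1<t$. An answer from R3 is correct in version $stamp(v)$, which suffices if $stamp(v)\ge\tau$. Otherwise, it is correct in version $t$, by Lemma 12.2. ∎

**Lemma 15.** *P1 holds.*

*Proof.* Suppose the search visits its target and no rule has applied. Since R1 and R2 fail there, $q$ lies in a vacant slot of the target.

Let $v_0,\dots,v_j$ be the records on the stack, ending with the target. Let $t_i$ be the version in which $v_i$ was last read. For $i<j$, this is the visit that pushed $v_{i+1}$. Thus, $\tau\le t_0\le\dots\le t_j$.

We prove by downward induction on $i$ that, in version $t_i$, the point $q$ lies in a zone of $v_i$ that contains no key of the dictionary, and $stamp(v_i)<\tau$.

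The first assertion holds for $i=j$. Suppose it holds for $i$. By Lemma 12.1, $v_i$ stores a gap $g$ for that zone. Since R3 failed, $stamp(v_i)<\tau$, and neither key of $g$ lies in a wing of $v_i$. The wing that contains $q$ is an interval, so it is contained in $g$. By Lemma 12.1, it is a wing of $v_i$ with no keys in all of the versions $\tau,\dots,t_i$.

If $i>0$, then $v_i$ is an index child of $v_{i-1}$ in version $t_{i-1}$. So, this wing is a zone of $v_{i-1}$ with no keys in that version. This completes the induction.

The pointer to $v_0$ was read from $entry$, and a root record remains the root until it is released. Hence, $v_0$ is the root in version $t_0$, and its stamp is $t_0\ge\tau$. This is a contradiction. ∎

*Proof of Theorem 1.* Linearize each update when it takes effect. Linearize each query at an instant during its execution when the version given by Lemma 14 is current.

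The bound on queries follows from Theorem 2 and Lemmas 10, 11 and 15. The bound on updates follows from Lemmas 5 and 13.

Each record has constant size, and there are $O(n+1)$ records. The working data of an update take a constant number of cells per record. All counters are polynomial in $m+p$. A fresh cell is allocated only when the free list is empty. Together with U3, this gives the space bounds. ∎

To support $\mathrm{Next}_k$ for constant $k$, let each gap include the $k$ items that follow it, padded with sentinels, and let each wing store its $k$ smallest items. An update of $x$ marks the nodes holding the $k$ predecessors of $x$, in addition to those it marked before. If it changes an extended gap, then both keys bounding that gap are among $x$, its successor, and these predecessors. So, Lemma 12.2 still holds, and the remaining proofs are unchanged. $\mathrm{Next}_k(x)$ is answered by locating $x^-$.

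## D Proof of the Lower Bound

We use the sunflower lemma [13]: among more than $\ell!\,(z-1)^\ell$ distinct sets of size at most $\ell$, there are $z$ sets whose pairwise intersections are all equal.

*Proof of Theorem 4.* Take $G=\lfloor N/k\rfloor\ge N/(2k)$ groups of $k$ consecutive keys. One process performs $R=\lfloor m/N\rfloor$ rounds. In each round, it inserts every key with a value that has never been used before. Let $C_i$ be the configuration after round $i$. A read-only query does not affect this process or the shared memory in these configurations.

For a given group, let $A_i$ be the set of rounds from which some value of the group is in shared memory in $C_i$. For each $i$, the sizes of these sets sum to at most $BsN$ over all groups. So, at least half of the groups have $|A_i|\le h$, where $h=4kBs$. Fix a group for which this holds for at least $R/2$ values of $i$.

A query for this group that runs alone from $C_i$ returns values from round $i$, so $\max A_i=i$. Therefore, the sets
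$$D_i=A_i\cup\{a+1:a\in A_i\}$$
are distinct. By the sunflower lemma, there are indices $i_1<\dots<i_z$, with $z=\Omega(R^{1/(2h)})$, such that any two of the sets $D_{i_j}$ have the same intersection $K$. We may assume $z\ge2$. Every element of $K$ is at most $i_1+1$.

Invoke $\mathrm{Next}_k$ on the group's first key in $C_{i_2}$, and let it take one step in each of $C_{i_2},\dots,C_{i_z}$. Suppose it returns. By linearizability, its $k$ values come from rounds $\rho$ and $\rho+1$, for some $\rho\ge i_2$. Since $k>B$, two of these values were read in different configurations. The sets $D_i$ of both configurations contain $\rho+1$. So, $\rho+1\in K$, which implies $\rho\le i_1$. This is a contradiction. Hence, the query takes at least $z$ steps, and the theorem holds with $\alpha=1/(2h)$. ∎
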